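\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\begin{document}

\title{Beyond Jennrich: Adaptive Completion of Low CP-Rank Tensors up to a
Sharp Kruskal-Type Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tensor Sandwich method of Haselby, Karnik and Iwen completes an
$n\times n\times n$ tensor of CP-rank $r$ from nearly $nr$ adaptive samples,
provided that two factor matrices have full column rank and every $s$ rows of
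the third have Kruskal rank at least $2$. We allow the first two factors a
total rank deficiency of $\kappa$ and ask for Kruskal rank $\kappa+2$ instead.
This admits ranks $r>n$, as well as tensors with infinitely many
CP-decompositions. For bounded coherence and $s\le n/2$, we complete every
such tensor in polynomial time from $\mathcal{O}(r(n+\kappa r)\log r)$ entries.
The threshold is sharp: with Kruskal rank $\kappa+1$, every algorithm needs
$nr(r-\kappa)/3$ entries when $r\le n$. For $\kappa\le n/r$, a second lower
bound matches our sample count over a wide range of parameters.
\end{abstract}

\section{Introduction}

Let $\T\in\R^{n\times n\times n}$ be a sum of outer products of nonzero vectors,
\begin{equation}\label{eq:cp}
\T=\sum_{l=1}^r a_l\circ b_l\circ c_l .
\end{equation}
The goal is to recover $\T$ exactly from few entries, where each location may
be chosen at random and in light of the values already seen. We assume neither
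that $r\le n$ nor that \eqref{eq:cp} is unique.

Some notation is needed to describe the tensors we treat. The \emph{factor
matrices} $A,B,C\in\R^{n\times r}$ have columns $a_l,b_l,c_l$. For
$k\in[n]=\{1,\dots,n\}$, the $k$th \emph{slice} is $T_k=\T_{:,:,k}=AD_kB^T$,
where $D_k=\diag(C_{k,:})$. A subspace $U\subseteq\R^n$ with orthogonal
projector $P_U$ has \emph{coherence}
\[
\mu(U)=\frac{n}{\dim U}\max_{i\in[n]}\|P_Ue_i\|_2^2 .
\]
A matrix has \emph{Kruskal rank} at least $k$ if it has at least $k$ columns
and every $k$ of them are independent. Running times count exact real
arithmetic operations, comparisons and random draws.

For integers $\kappa\ge0$, $r\ge\kappa+2$ and $\kappa+2\le s\le n$, and for
$\mu_0\in[1,n]$, let $\mathbb{T}(n,r,\mu_0,s,\kappa)$ consist of the tensors
\eqref{eq:cp} such that
\begin{itemize}
\item[(a)] $\rank A+\rank B\ge 2r-\kappa$,
\item[(b)] $\mu(\col A)\le\mu_0$, and
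\item[(c)] any $s$ rows of $C$ form a matrix of Kruskal rank at least
$\kappa+2$.
\end{itemize}
The case $\kappa=0$ is the class of Haselby, Karnik and Iwen \cite{sandwich}.
They complete it with probability $1-s\delta$ from
$\mathcal{O}(s\mu_0nr\log^2(r^2/\delta))$ entries. Our main result is the
following.

\begin{theorem}\label{thm:main}
Let $0<\delta\le1/2$ and $\T\in\mathbb{T}(n,r,\mu_0,s,\kappa)$.
Algorithm~\ref{alg:main} observes at most
\begin{equation}\label{eq:main}
C_1\,\frac{n}{n-s+1}\,\mu_0\,r\,(n+\kappa r)\log(r/\delta)
\end{equation}
entries and returns $\T$ with probability at least $1-\delta$, where $C_1$ is
an absolute constant. Its running time is polynomial in $n$ and
$\log(1/\delta)$.
\end{theorem}

The factor $n/(n-s+1)$ never exceeds $s$, and it is at most $2$ when
$s\le n/2$. A rank deficiency of up to $n/r$ changes \eqref{eq:main} only by a
constant factor. The next result shows that the number $\kappa+2$ in (c)
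cannot be lowered.

\begin{theorem}\label{thm:sharp}
Let $0\le\kappa<r\le n$, $\kappa+1\le s\le n$ and $\mu_0\ge2$, and replace
$\kappa+2$ by $\kappa+1$ in (c). If an algorithm observes at most $Q$ entries
and completes every tensor satisfying (a)--(c) with probability at least $2/3$,
then $Q\ge nr(r-\kappa)/3$.
\end{theorem}

For example, take $\mu_0=2$, $s\le n/2$ and $\kappa\le\min\{r/2,n/r\}$. Then one
unit of Kruskal rank separates $\mathcal{O}(nr\log r)$ samples from
$\Omega(nr^2)$. The other factors in \eqref{eq:main} are needed as well.

\begin{theorem}\label{thm:lower}
Let $\mu_0\ge8$, $0<\delta\le1/16$ and $\mu_0r\log(r/\delta)\le n$. If an
algorithm observes at most $Q$ entries and completes every
$\T\in\mathbb{T}(n,r,\mu_0,s,\kappa)$ with probability at least $1-\delta$, then
\[
Q\ge c_0\,\frac{n}{n-s+\kappa+2}\,\mu_0\,nr\log(r/\delta)
\]
for an absolute constant $c_0>0$.
\end{theorem}

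In this range, \eqref{eq:main} is therefore optimal up to a constant whenever
$\kappa\le\min\{n/r,\,n-s\}$. This includes the class of \cite{sandwich} for
every $s$.

Like the method of \cite{sandwich}, our algorithm has three stages, but it never
computes the factors. Its target is the matrix space
$\spn\{a_lb_l^T: l\in[r]\}$, which contains every slice. The first stage uses
random fibers to reduce all slices to size at most $r\times r$. The second
reads a few of the reduced slices. These may span only a small part of the
target space, and we generate the rest from two skew-symmetric matrices. The
third stage identifies each slice from at most $r$ entries.

Assumptions (a) and (c) hold, for a suitable $\kappa$, whenever every
$n\times n\times s$ subtensor satisfies Kruskal's uniqueness condition
\cite{kruskal}, namely that the three Kruskal ranks sum to at least $2r+2$. They
are weaker than that condition, because (a) involves ordinary ranks. For
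instance, $\kappa=1$ permits $a_1=a_2$, and the first two terms of \eqref{eq:cp}
can then be rewritten in infinitely many ways. The assumptions also permit
$r=n+\lfloor\kappa/2\rfloor$. No coherence bound is placed on $B$ or $C$.

\subsection{Related Work}

The best earlier bound we know for $\kappa=0$ is
$\mathcal{O}(s\mu_0nr\log(r/\delta))$, with success probability $1-s\delta$, due
to Haselby, Iwen, Karnik and Wang \cite[Theorem~1]{deli}. Both \cite{sandwich}
and \cite{deli}, like the earlier \cite{shah}, complete several slices and then
run Jennrich's algorithm \cite{leurgans}, which needs two factors of full column
rank. The adaptive method of \cite{ks13} has no such requirement, but it needs
incoherence in two modes and its bound grows like $nr^{5/2}$. The cross scheme of
\cite{cross} uses $\mathcal{O}(nr+r^3)$ entries once index sets that capture the
full multilinear rank are available. In our class $\col C$ may contain a
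standard basis vector, so a few random slices need not provide such a set.

For a fully observed tensor, Lovitz and Petrov \cite{lp} showed that inequalities
between ordinary ranks force a set of rank-one terms to split, and they deduced a
uniqueness condition more general than Kruskal's. Following \cite{bss}, Sivan
\cite{sivan} gave a polynomial-time decomposition algorithm under the
Lovitz--Petrov condition. Where that condition holds, our
Proposition~\ref{prop:span} follows from \cite{sivan}, and we claim no novelty
for that case. We need the proposition also where uniqueness fails, so we prove
it directly. Contractions of alternating tensors, which our proof uses, also
appear in the Kruskal-type results of \cite{bl}. For generic factors,
decomposition at ranks above $n$ is treated in \cite{koiran,kmw}.

Several other ingredients are borrowed. The residual test with fresh samples in
Lemma~\ref{lem:search} comes from adaptive matrix completion \cite{ks14,bz}, and
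our last stage is the fiber sampler of \cite{sandwich}. The example behind
Theorem~\ref{thm:sharp} is inspired by Derksen's proof that Kruskal's inequality
is sharp for uniqueness \cite{derksen}. Theorem~\ref{thm:lower} uses hidden
blocks, as do the matrix lower bounds of \cite{ct,bz}.

\section{Proof of Theorem~\ref{thm:main}}

We treat the three stages in turn. Set $\tau=(n-s+1)/n$ and $\epsilon=\delta/5$.
By (c), if $w\in\R^r$ has between $1$ and $\kappa+2$ nonzero entries, then $Cw$
has at most $s-1$ zeros. For such $w$ and uniformly random $k\in[n]$,
\begin{equation}\label{eq:dense}
\Pr[(Cw)_k\ne0]\ge\tau .
\end{equation}
By (a), the nullities of $A$ and $B$ sum to at most $\kappa$. The same then holds
for any column submatrices of $A$ and $B$. Also, $r\le n+\kappa$.

\subsection{Reducing the slices to size at most $r\times r$}

We will apply the argument of this subsection twice. So let $\T$ have size
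$n_1\times n_2\times n$, satisfy (a) and (c), and have $\mu(\col A)\le\mu$. Let
$F\in\R^{n_1n\times n_2}$ be the matrix whose rows are the fibers $\T_{i,:,k}$.
All of them lie in $\col B$.

\begin{lemma}\label{lem:visible}
Let $Y\subseteq\col B$ be a subspace of dimension $d\ge1$. The probability that a
uniformly random row of $F$ is not orthogonal to $Y$ is at least $\tau/(\mu r)$.
If $d\ge3\kappa$, it is also at least $\tau d/(8\mu r)$.
\end{lemma}

\begin{proof}
A subspace $U\subseteq\col A$ has $\dim U=\sum_i\|P_Ue_i\|_2^2$, and each summand
is at most $\mu r/n_1$. Hence at least a fraction $\dim U/(\mu r)$ of the
coordinates are not identically zero on $U$. Taking $U=T_kY$ shows that the
probability in question is at least $\E_k\dim(T_kY)/(\mu r)$.

For the first bound, fix $0\ne y\in Y$. Then $w=B^Ty\ne0$; let $S$ be its support.
Suppose that $T_ky=0$ for all $k$ in a set $K$ of size $s$. This says that
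$A_{:,S}\diag(w_S)C_{K,S}^T=0$, so Sylvester's rank inequality gives
\[
\rank A_{:,S}+\rank C_{K,S}\le|S| .
\]
If $|S|\le\kappa+2$, the left side is at least $1+|S|$. Otherwise it is at least
$(|S|-\kappa)+(\kappa+2)$. Both are impossible. So $T_ky\ne0$ for at least
$\tau n$ values of $k$, and $\E_k\dim(T_kY)\ge\tau$.

For the second bound, note that $W=B^TY$ has dimension $d$, and fix $d$
coordinates onto which $W$ projects bijectively. Draw
$q=\lceil1/\tau\rceil\le2/\tau$ independent uniform indices $k_1,\dots,k_q$. Let
$X$ count those of the $d$ coordinates at which some $D_{k_t}$ has a nonzero
diagonal entry. By \eqref{eq:dense}, $\E X\ge(1-(1-\tau)^q)d\ge0.6d$. Some linear
combination $D$ of the $D_{k_t}$ is nonzero at all $X$ of these coordinates, so
$\dim(DW)\ge X$. Since $ADW\subseteq\sum_tT_{k_t}Y$,
\[
\sum_{t=1}^q\dim(T_{k_t}Y)\ge\dim(ADW)\ge X-\kappa .
\]
For $d\ge3\kappa$ we obtain $q\,\E_k\dim(T_kY)\ge0.6d-\kappa\ge d/4$.
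\end{proof}

In particular, the rows of $F$ span $\col B$. The second bound finds all but
$3\kappa$ dimensions of this space at the coupon collector's rate. We look for
the remaining dimensions one column at a time.

\begin{lemma}\label{lem:search}
There is a procedure that reads
$\mathcal{O}(\tau^{-1}\mu r(n_2+\kappa r)\log(r/\epsilon))$ entries and, with
probability at least $1-2\epsilon$, returns $J\subseteq[n_2]$ and a matrix $L$
such that $|J|=\rank B_{J,:}=\rank B$ and $T_k=(T_k)_{:,J}L$ for all $k$.
\end{lemma}

\begin{proof}
Put $\rho=\tau/(8\mu r)$ and $N=\lceil\rho^{-1}\log(r/\epsilon)\rceil$. First read
$N$ independent uniform rows of $F$. Let $d_t$ be the dimension of the orthogonal
complement, within $\col B$, of the first $t$ of them. If $d_t>3\kappa$, then by
Lemma~\ref{lem:visible} the next row lowers this dimension with probability at
least $\rho d_t$. So the expectation of $d_t\mathbf{1}\{d_t>3\kappa\}$ shrinks by
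a factor $1-\rho$ at each step, and
\[
\Pr[d_N>3\kappa]\le r(1-\rho)^N\le\epsilon .
\]
Let $R$ index a maximal independent set of the rows read, and choose $J$ so that
$F_{R,J}$ is invertible.

Next visit the columns $j=1,\dots,n_2$ in order. The \emph{residual} of column $j$
is
\[
F_{:,j}-F_{:,J}F_{R,J}^{-1}F_{R,j}.
\]
It vanishes exactly when $F_{:,j}\in\col F_{:,J}$. Keep a test list $\Gamma$ of $N$
independent uniform row indices, and evaluate the residual on $\Gamma$ by reading
$F_{\Gamma,J}$ and $F_{\Gamma,j}$. If it is nonzero at some $\gamma\in\Gamma$,
perform an \emph{update}: read row $\gamma$, add $\gamma$ to $R$ and $j$ to $J$,
and draw a new $\Gamma$. The enlarged $F_{R,J}$ is invertible because the Schur
complement is nonzero. Give up if more than $3\kappa$ updates are called for,
which cannot happen when $d_N\le3\kappa$.

A nonzero residual equals $Fy$ for some nonzero $y\in\col B$. By
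Lemma~\ref{lem:visible}, at least a fraction $\rho$ of its entries are nonzero.
When a list $\Gamma$ is drawn, the next column with a nonzero residual, if there is
one, is already determined. The list misses that residual with probability at most
$(1-\rho)^N\le\epsilon/r$, and otherwise the list is replaced at that column. Such
a column exists only while $|J|<\rank F\le r$, hence for at most $r$ lists. With
probability at least $1-\epsilon$, no nonzero residual is missed.

On both good events, the final $F_{:,J}$ spans $\col F$. Then
$|J|=\rank F=\rank B$, and $F=F_{:,J}L$ with $L=F_{R,J}^{-1}F_{R,:}$. The rows of
$F_{:,J}$ lie in $\col B_{J,:}$, so $\rank B_{J,:}=|J|$.

The full rows cost at most $(N+3\kappa)n_2$ entries, and the tested columns cost at
most $Nn_2$. The blocks $F_{\Gamma,J}$ cost at most $(3\kappa+1)N\min\{r,n_2\}$.
Since $\kappa\le r\le N$, the total is $\mathcal{O}(N(n_2+\kappa r))$.
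\end{proof}

Now let $\T\in\mathbb{T}(n,r,\mu_0,s,\kappa)$, and apply Lemma~\ref{lem:search} with
$\mu=\mu_0$ to obtain $J$ and $L_2$. Restriction to $J$ is a bijection from
$\col B$ to $\R^{|J|}$. So $B_{J,:}$ has nonzero columns, has the same rank as $B$,
and has a column space of coherence $1$. We may therefore apply the lemma again,
with $\mu=1$, to $\T_{:,J,:}$ with its first two modes exchanged. This gives $I$ and
$L_1$ such that $|I|,|J|\le r$ and
\begin{equation}\label{eq:core}
T_k=L_1^T\,(T_k)_{I,J}\,L_2\qquad\text{for all }k\in[n].
\end{equation}
The \emph{core} $\T_{I,J,:}$ has factors $A_{I,:}$, $B_{J,:}$ and $C$. Their columns
are nonzero, and they satisfy (a) and (c).

\subsection{Learning the span of the rank-one matrices}

Let $K$ be a list of
\begin{equation}\label{eq:m}
m=\left\lceil2\tau^{-1}\big((\kappa+2)\log(2r)+\log(1/\epsilon)\big)\right\rceil
\end{equation}
independent uniform indices in $[n]$, and read $\T_{I,J,K}$.

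\begin{lemma}\label{lem:slices}
With probability at least $1-\epsilon$, the matrix $C_{K,:}$ has Kruskal rank at
least $\kappa+2$.
\end{lemma}

\begin{proof}
Fix $\kappa+2$ columns, and let $\nu_t$ be their nullity on the first $t$ sampled
rows. If $\nu_t>0$, apply \eqref{eq:dense} to a null vector: the next row lowers the
nullity with probability at least $\tau$. So the expectation of
$2^{\nu_t}\mathbf{1}\{\nu_t>0\}$ shrinks by a factor $1-\tau/2$ at each step, and
$\Pr[\nu_m>0]\le2^{\kappa+2}e^{-\tau m/2}$. Sum over the at most $r^{\kappa+2}$
choices of columns.
\end{proof}

The following statement takes the place of Jennrich's algorithm. Until the end of
this subsection, $A,B,C$ denote the factors of the tensor in the proposition.

\begin{proposition}\label{prop:span}
Let $\sum_{l=1}^ra_l\circ b_l\circ c_l\in\R^{n_1\times n_2\times m}$ have nonzero
terms. Suppose that $\rank A+\rank B\ge2r-\kappa$ and that $C$ has Kruskal rank at
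least $\kappa+2$. Given the entries of this tensor, Algorithm~\ref{alg:span} almost
surely returns
\[
\Lambda=\spn\{a_lb_l^T:l\in[r]\}.
\]
\end{proposition}

We use Lov\'asz's theorem on generic hyperplane sections \cite{lovasz}; see also
\cite{rw}.

\begin{lemma}[Lov\'asz]\label{lem:lovasz}
Let $V_1,\dots,V_p$ be nonzero subspaces of a Euclidean space $V$, and write
$V_S=\sum_{l\in S}V_l$. For almost every $v\in V$,
\[
\dim\sum_{l=1}^p(V_l\cap v^\perp)=\min_\Pi\sum_{S\in\Pi}(\dim V_S-1),
\]
where $\Pi$ ranges over the partitions of $[p]$ into nonempty sets.
\end{lemma}

Regard $a_l,b_l,c_l$ as vectors in the three summands of
$V=\R^{n_1}\oplus\R^{n_2}\oplus\R^m$, and write $x\wedge y=xy^T-yx^T$. For $v\in V$
and $S\subseteq[r]$, define the skew-symmetric matrix
\begin{multline}\label{eq:M}
M_S(v)=\sum_{l\in S}\big(\ip{c_l}{v}\,a_l\wedge b_l+\ip{a_l}{v}\,b_l\wedge c_l\\
+\ip{b_l}{v}\,c_l\wedge a_l\big),
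\end{multline}
and put $M(v)=M_{[r]}(v)$. Up to sign and transposition, the nonzero blocks of
$M(v)$ are the contractions of the tensor with the three parts of $v$. Thus $M(v)$
can be computed without knowing the factors.

The form $w^TM_S(v)u$ is a sum of $3\times3$ determinants, formed from the inner
products of $w,u,v$ with $a_l,b_l,c_l$. It is therefore alternating in $(w,u,v)$, and
\begin{equation}\label{eq:alt}
M_S(u)v=-M_S(v)u,\qquad\col M_S(v)\subseteq v^\perp .
\end{equation}
We will also use that a skew-symmetric matrix vanishes on the orthogonal complement
of its column space.

\begin{proof}[Proof of Proposition~\ref{prop:span}]
Let $V_l=\spn\{a_l,b_l,c_l\}$. Among the partitions of $[r]$ that attain the minimum
in Lemma~\ref{lem:lovasz}, fix one, $\Pi$, with the fewest parts. It does not depend
on $v$.

Consider one pass of Algorithm~\ref{alg:span}. Almost surely all $\ip{a_l}{v}$ are
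nonzero, and Lemma~\ref{lem:lovasz} holds at $v$ for each of the finitely many
families $(V_S)_{S\in\Pi'}$, where $\Pi'$ is a partition of $[r]$. Fix such a $v$.

\emph{Step 1: the parts of $\Pi$ are small.}
Put $H_S=\sum_{l\in S}(V_l\cap v^\perp)$ and $H=\sum_{S\in\Pi}H_S$. Each $H_S$ lies in
$V_S\cap v^\perp$, which has dimension $\dim V_S-1$. By Lemma~\ref{lem:lovasz}, these
dimensions add up to $\dim H$. Hence
\begin{equation}\label{eq:direct}
H=\bigoplus_{S\in\Pi}H_S,\qquad H_S=V_S\cap v^\perp\quad(S\in\Pi).
\end{equation}
In particular, $\dim V_S=\dim H_S+1\le2|S|+1$. If $|S|\ge\kappa+2$, the hypotheses
would give
\[
\dim V_S\ge(2|S|-\kappa)+(\kappa+2)=2|S|+2 .
\]
So every $S\in\Pi$ has at most $\kappa+1$ elements, and the vectors $(c_l)_{l\in S}$
are independent.

The plane $V_l\cap v^\perp$ has the basis
\[
g_l=\ip{b_l}{v}a_l-\ip{a_l}{v}b_l,\quad h_l=\ip{c_l}{v}a_l-\ip{a_l}{v}c_l .
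\]
Since $(c_l)_{l\in S}$ is independent, a vector of $H_S$ with zero third component is
a combination of the $g_l$ alone. With \eqref{eq:direct}, this gives
\begin{equation}\label{eq:G}
G_S:=\spn\{g_l\}_{l\in S}=\spn\{a_l,b_l\}_{l\in S}\cap v^\perp .
\end{equation}

\emph{Step 2: the kernel of $M(v)$.}
Let $u\in\ker M(v)$. By \eqref{eq:alt} and \eqref{eq:direct},
$\col M_S(v)\subseteq H_S$, and so $M_S(v)u=0$ for every $S\in\Pi$. The third component
of $M_S(v)u$ is $\sum_{l\in S}\ip{g_l}{u}c_l$. It follows that $u\perp G_S$.

By \eqref{eq:G}, there is a unique scalar $\phi_S=\phi_S(u)$, linear in $u$, such that
$u-\phi_Sv$ is orthogonal to $a_l$ and $b_l$ for all $l\in S$. Therefore
\begin{equation}\label{eq:R}
\begin{split}
M_S(u)&=\phi_SM_S(v)+R_S,\\
R_S&:=M_S(u-\phi_Sv)=\sum_{l\in S}\ip{c_l}{u-\phi_Sv}\,a_l\wedge b_l .
\end{split}
\end{equation}
By \eqref{eq:alt}, $R_Sv=-M_S(v)(u-\phi_Sv)=0$. As $R_S$ is skew-symmetric, \eqref{eq:G}
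yields $\col R_S\subseteq G_S$.

Every $u'\in\ker M(v)$ satisfies $M_S(v)u'=0$ and $u'\perp G_S$, so $M_S(u)u'=0$. Thus
$\ker M(v)\subseteq\ker M(u)$. With $\dagger$ denoting the pseudoinverse, the matrix
$Z=M(u)M(v)^\dagger$ therefore satisfies $ZM(v)=M(u)$.

\emph{Step 3: the powers of $Z$.}
Fix $S\in\Pi$ and $w\in V$. By \eqref{eq:direct}, there is $w'$ with $w'-w\perp H_S$ and
$w'\perp H_{S'}$ for all other parts $S'$. For each part $S'$, including $S$, the matrices
$M_{S'}(v)$ and $M_{S'}(u)$ vanish on $H_{S'}^\perp$. Applying $ZM(v)=M(u)$ to $w'$ thus
gives $ZM_S(v)w=M_S(u)w$. Hence
\begin{equation}\label{eq:Z}
ZM_S(v)=\phi_SM_S(v)+R_S .
\end{equation}
If $w$ lies in the third summand of $V$, then $R_Sw=0$ and
$M_S(v)w=-\sum_{l\in S}\ip{c_l}{w}g_l$. These vectors fill out $G_S$, because
$(c_l)_{l\in S}$ is independent. So $Z$ acts on $G_S$ as multiplication by $\phi_S$, and
$ZR_S=\phi_SR_S$. By induction on the degree, every polynomial $f$ satisfies
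\begin{equation}\label{eq:poly}
f(Z)M(v)=\sum_{S\in\Pi}\big(f(\phi_S)M_S(v)+f'(\phi_S)R_S\big).
\end{equation}
The $(1,2)$ blocks of $M_S(v)$ and $R_S$ belong to $\Lambda$. So every matrix recorded by
the algorithm belongs to $\Lambda$.

\emph{Step 4: the $\phi_S$ are distinct.}
Since $\col M(v)\subseteq H$, we have $H^\perp\subseteq\ker M(v)$. For $u\in H^\perp$,
\eqref{eq:direct} shows that $u-\phi_S(u)v$ is orthogonal to all of $V_S$.

Suppose that $\phi_S=\phi_{S'}$ on $H^\perp$ for two different parts. Then every
$u\in H^\perp$ is orthogonal to $V_{S\cup S'}\cap v^\perp$, so this space lies in $H$. Let
$\Pi'$ be $\Pi$ with $S$ and $S'$ merged. Then $\sum_{P\in\Pi'}(V_P\cap v^\perp)=H$. By
Lemma~\ref{lem:lovasz} for the family $(V_P)_{P\in\Pi'}$, either $\Pi'$ or a coarsening of
it attains the minimum value $\dim H$. This contradicts the choice of $\Pi$.

The $\phi_S$ are thus distinct linear functionals on $\ker M(v)$. Their values at a Gaussian
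$u\in\ker M(v)$ are almost surely distinct.

\emph{Step 5: all of $\Lambda$ is found.}
Fix $S\in\Pi$. Hermite interpolation gives $f$ of degree less than $2r$ such that
$f(\phi_S)=1$, $f$ vanishes at the other $\phi_{S'}$, and $f'$ vanishes at all of these
points. By \eqref{eq:poly}, $f(Z)M(v)=M_S(v)$. The span of the recorded matrices therefore
contains $\sum_{l\in S}\ip{c_l}{v}a_lb_l^T$.

The coefficient vector $(\ip{c_l}{v})_{l\in S}$ is a nondegenerate Gaussian in dimension
$|S|\le\kappa+1$. Its $\kappa+1$ independent copies, one from each pass, almost surely span
$\R^{|S|}$. So the output contains $a_lb_l^T$ for every $l\in S$ and every $S\in\Pi$.
\end{proof}

\subsection{Recovering the remaining slices}

Suppose that Lemma~\ref{lem:slices} and both applications of Lemma~\ref{lem:search} succeed.
This has probability at least $1-5\epsilon=1-\delta$. Proposition~\ref{prop:span}, applied to
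$\T_{I,J,K}$, then gives
\[
\Lambda=\spn\{(a_l)_I(b_l)_J^T:l\in[r]\}.
\]
This space contains $(T_k)_{I,J}$ for every $k\in[n]$, whether or not $k$ was sampled. Gaussian
elimination finds $\dim\Lambda\le r$ positions $(i,j)\in I\times J$ whose values determine an
element of $\Lambda$. We read the fibers $\T_{i,j,:}$ at these positions and solve one linear
system for each $k$. This recovers the core, and \eqref{eq:core} recovers $\T$.

The first stage stays within \eqref{eq:main} by Lemma~\ref{lem:search}. The other two stages read
at most $mr^2+nr$ entries. By \eqref{eq:m} and $r\le n+\kappa$, this is also
$\mathcal{O}(\tau^{-1}r(n+\kappa r)\log(r/\delta))$. These bounds hold on every run, successful or
not. Finally, $r$, $\mu_0$ and $\tau^{-1}$ are $\mathcal{O}(n)$, so the algorithm performs
polynomially many matrix products and linear solves of polynomial size. This proves
Theorem~\ref{thm:main}.\qed

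\begin{remark}
When $\kappa=0$, the column sweep in Lemma~\ref{lem:search} can be omitted. The algorithm then
needs only four rounds of sampling.
\end{remark}

\begin{algorithm}[ht]
\caption{Span Recovery}\label{alg:span}
\begin{algorithmic}[1]
\REQUIRE a fully observed tensor, and $r,\kappa$
\FOR{$\kappa+1$ independent passes}
\STATE Draw a standard Gaussian $v\in V$ and form $M(v)$.
\STATE Draw a standard Gaussian $u\in\ker M(v)$.
\STATE Set $Z=M(u)M(v)^\dagger$.
\STATE Record the $(1,2)$ block of $Z^jM(v)$ for $0\le j<2r$.
\ENDFOR
\RETURN the span of the recorded matrices
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Completion by Span Recovery}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE access to entries of $\T$, and $r,\mu_0,s,\kappa,\delta$
\STATE Find $J,L_2$ and then $I,L_1$ by Lemma~\ref{lem:search}.
\STATE Draw $K$ of length \eqref{eq:m} and read $\T_{I,J,K}$.
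\STATE Compute $\Lambda$ from $\T_{I,J,K}$ by Algorithm~\ref{alg:span}. Give up if
$\dim\Lambda>r$.
\STATE Choose $\dim\Lambda$ positions $(i,j)$ that determine the elements of $\Lambda$, and read
$\T_{i,j,:}$ at each.
\STATE Solve for $(T_k)_{I,J}\in\Lambda$ for every $k\in[n]$.
\RETURN the tensor with slices $L_1^T(T_k)_{I,J}L_2$
\end{algorithmic}
\end{algorithm}

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:lower}}

\subsection{Lowering the Kruskal rank by one}

We prove Theorem~\ref{thm:sharp} by building one tensor that has many admissible perturbations with
disjoint supports. Put $d=r-\kappa$, and choose distinct real numbers $u_1,\dots,u_r$,
$v_1,\dots,v_d$, $z_1,\dots,z_n$. Let $y_1,\dots,y_d$ be the Lagrange basis polynomials for the nodes
$v_j$, and let $y_j=0$ for $d<j\le n$. Let $x_k(t)=(t-z_k)^\kappa$. Divide $[n]$ into $r$ groups of size
at least $\lfloor n/r\rfloor\ge n/(2r)$, and let $\pi(i)$ be the group containing $i$. Define
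\[
\T_{i,j,k}=y_j(u_{\pi(i)})\,x_k(u_{\pi(i)}).
\]

Each product $y_jx_k$ has degree less than $r$. So any $r$ distinct nodes $t_1,\dots,t_r$, with Lagrange
basis $\lambda_1,\dots,\lambda_r$, give a decomposition \eqref{eq:cp} of this same tensor, with
\[
(a_l)_i=\lambda_l(u_{\pi(i)}),\quad(b_l)_j=y_j(t_l),\quad(c_l)_k=x_k(t_l).
\]
Here $\col A$ consists of the vectors that are constant on each group. It has dimension $r$ and coherence
at most $2$. The matrix $B$ has rank $d$ and nonzero columns. By the binomial theorem, each minor of $C$ of
order $\kappa+1$ is a nonzero multiple of a product of two Vandermonde determinants, and so is nonzero. Thus
(a), (b) and the weakened (c) hold.

Fix $(p,j,k)\in[r]\times[d]\times[n]$, and take $t_p=v_j$ and $t_l=u_l$ for $l\ne p$. Then $a_p$ is a nonzero
multiple of the indicator vector of group $p$, and $b_p=e_j$. Add a small nonzero multiple of $e_k$ to $c_p$.
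The minors above stay nonzero, so the new tensor $\T^{pjk}$ is admissible too. It differs from $\T$ exactly at
the entries $(i,j,k)$ with $\pi(i)=p$.

These $rdn$ sets of entries are disjoint. On input $\T$, the algorithm therefore touches some particular one of
them with probability at most $Q/(rdn)$. On the corresponding input $\T^{pjk}$, it then returns $\T$ with
probability at least $2/3-Q/(rdn)$. This probability must be at most $1/3$, so $Q\ge rdn/3$.\qed

\subsection{Hiding sparse components}

We now prove Theorem~\ref{thm:lower}. Put $t=n-s+\kappa+2\le n$. Integers $1\le q\le r$ and
$1\le g\le\log(r/\delta)$ will be chosen below. Since $g\mu_0r\le n$, the last $\lceil n/2\rceil$ indices of
$[n]$ contain $G=\lfloor g\mu_0r/4\rfloor$ disjoint groups of size $\lceil n/(g\mu_0r)\rceil$. Note that
$G\ge2gr\ge4g$.

Draw $q$ \emph{hidden} terms independently, as follows. The vector $a_l$ is the indicator of the union of a uniform
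set of $g$ groups. The vector $b_l$ is $e_j$, with $j$ uniform among the last $\lceil n/2\rceil$ indices. The vector
$c_l$ has independent standard Gaussian entries on a uniform $t$-subset of $[n]$ and is zero elsewhere.

For the other $r-q$ terms, let the $a_l$ be indicators of disjoint sets of size $\lceil n/(\mu_0r)\rceil$, and let
the $b_l$ be distinct standard basis vectors. Both fit in the first $\lfloor n/2\rfloor$ indices. Let these $c_l$ be
independent standard Gaussian vectors.

Say that there is a \emph{collision} if two hidden terms share a group or an index $j$. The probability of a collision
is at most
\[
\theta:=\binom q2\Big(\frac{g^2}{G}+\frac2n\Big)\le\binom q2\frac{g+2}{r}.
\]
Without a collision, $A$ and $B$ have rank $r$. The $a_l$ then have disjoint supports of size at least $n/(\mu_0r)$,
which gives (b). In any $s$ rows, each column of $C$ has at least $\kappa+2$ Gaussian entries. Any $\kappa+2$ columns can
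thus be matched to distinct rows through such entries, so they are almost surely independent. Hence (c) holds as well.

Suppose that $Q\le Gn^2/(8t)$. For a set $\Omega$ of at most $Q$ locations, let $p(\Omega)$ be the probability that the
support of one hidden term avoids $\Omega$. The expected number of locations of $\Omega$ whose last two coordinates lie
in the supports of $b_l$ and $c_l$ is at most $2Qt/n^2\le G/4$. With probability at least $1/2$, these locations meet at
most $G/2$ groups. Therefore
\[
p(\Omega)\ge\frac12\Big(\frac{G/2-g}{G}\Big)^g\ge\eta:=\frac{4^{-g}}{2}.
\]

Fix the random choices of the algorithm. Help it by revealing the $r-q$ other terms at the start, and by revealing each
hidden term as soon as a query meets its support. Let $\Omega$ be the set queried so far, and let $\nu$ be the number of
unrevealed terms. Given the history, these terms are independent, and each is conditioned only on avoiding $\Omega$.

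When the next query enlarges $\Omega$ to $\Omega'$, each of them stays unrevealed with probability $p(\Omega')/p(\Omega)$.
It follows that $(1-\eta/p(\Omega))^\nu$ is a nonnegative martingale. It starts at $(1-\eta)^q$ and equals $1$ when $\nu=0$.
So the probability that all hidden terms get revealed is at most $(1-\eta)^q$.

If some term stays unrevealed, its Gaussian values are independent of the history, and the output is almost surely wrong.
The guarantee on $\mathbb{T}(n,r,\mu_0,s,\kappa)$ thus implies
\begin{equation}\label{eq:fail}
\delta\ge1-(1-\eta)^q-\theta .
\end{equation}

Let $r_0$ be a large absolute constant. If $\delta\le1/r$ or $r\le r_0$, take $q=1$ and
$g=\lfloor\log_4(1/(4\delta))\rfloor$. The right side of \eqref{eq:fail} is then $\eta\ge2\delta$. Otherwise take
$q=\lfloor r^{1/4}\rfloor$ and $g=\lfloor(\log_4r)/8\rfloor$. Then $\eta\ge r^{-1/8}/2$, and the right side exceeds $1/2$
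once $r_0$ is large enough.

In both cases \eqref{eq:fail} fails, and $g$ is at least a constant multiple of $\log(r/\delta)$. We conclude that
$Q>Gn^2/(8t)\ge g\mu_0rn^2/(64t)$, which is the claimed bound.\qed

\section{Conclusions and Future Work}

Adaptive completion from nearly $nr$ entries requires neither factors of full column rank nor a unique decomposition. Each
unit of rank missing from the first two factors can be offset by one unit of Kruskal rank in the third, and
Theorem~\ref{thm:sharp} shows that no less will do.

Two questions are left open. We do not know whether the term $\kappa r^2$ in \eqref{eq:main} is necessary, so our bounds do
not match when $\kappa$ is much larger than $n/r$. Also, our analysis assumes exact entries and exact arithmetic. A guarantee
under noise would need quantitative forms of (a) and (c), together with a stable replacement for the matrix powers in
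Algorithm~\ref{alg:span}.

\end{document}
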